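\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}[thm]{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{\Alph{lem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Allee Plasticity with a Periodic Eligibility Trace:\\ Two Synapses Can Carry Infinitely Many Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Allee plasticity model represents memories by attractors. We ask how many attractors, and of what kind, one sigmoid neuron with a constant nonzero input can have. Without eligibility traces, every trajectory converges or goes extinct. In particular, the Hopf bifurcation reported for the planar model does not exist, and that model has at most two stable fixed points. A constant trace can produce Hopf and Takens--Bogdanov bifurcations. Our main result concerns two synapses and a periodic trace. For every recurrent weight $m<4$, there are parameter values with infinitely many coexisting stable periodic orbits. Along the same one-parameter family, chaos with a basin of positive volume occurs for a positive-measure set of trace amplitudes. The parameters are not explicit, and the construction uses a fast firing rate and a trace that opposes the input. For a sufficiently fast firing rate, neither phenomenon of subharmonic oscillation nor chaos occurs in a given compact region if there is only one synapse or no Allee threshold.
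\end{abstract}

\section{Introduction}\label{sec:intro}
Synapses change with the activity of the neurons they connect, and this plasticity is widely regarded as a basis of memory. A plasticity rule turns a neuron and its weights into a dynamical system, whose attractors are the states it can retain. Classical examples are Hebb's rule, its normalized form \citep{Oja}, and the sliding-threshold rule of \citet{BCM}. Their dynamics need not be simple. Chaos has been observed numerically with sliding thresholds \citep{Udeigwe}, short-term plasticity \citep{Cortes} and homeostatic plasticity \citep{Nicola}.

The Allee rule of \citet{Kwessi22} multiplies Oja's rule by a factor that changes sign when the squared length of the weight vector crosses a threshold $A$. \citet{Kwessi25} studies it with a sigmoid gain and argues that it has richer dynamics than Oja's rule. For a planar single-neuron model, that paper states a Hopf bifurcation theorem, leaves a Takens--Bogdanov bifurcation open, and interprets coexisting attractors as memories. It then adds eligibility traces, whose effect it examines by simulation.

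We determine how far these conclusions can be taken for one neuron with a constant nonzero input. Our contributions are the following.\\
1) Without traces, oscillation is impossible for any parameters and any number of synapses. The planar model has no Hopf or Takens--Bogdanov point and at most two stable fixed points. This corrects Theorem 3.2 of \citet{Kwessi25} and settles the question left open there.\\
2) With a constant trace, both bifurcations occur for the Allee rule with one synapse. Oja's rule with constant nonnegative traces still cannot oscillate.\\
3) With a periodic trace, two synapses and any recurrent weight $m<4$, suitable parameters give \emph{infinitely many} coexisting stable periodic orbits. Others give chaos with a basin of positive volume. The construction uses a fast firing rate and a trace that opposes the input.\\
4) For a sufficiently fast firing rate, this construction needs both the second synapse and the threshold. Without either one, every trajectory confined to a given compact region locks to the period of the trace.

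To our knowledge, no periodic or chaotic attractor had previously been established for the Allee rule. The closest rigorous results concern periodically kicked limit cycles and foci \citep{WY,Ott}, and we borrow from them the passage to a one-dimensional map through long relaxation times. Those results rely on rotation and shear in the unforced flow. Our unforced neuron relaxes monotonically to a curve of fixed points, and the stretching comes from the slope of its gain function.

Section \ref{sec:methods} presents the model and the idea of the construction. Section \ref{sec:results} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Materials and Methods}\label{sec:methods}
\subsection{Model description}
Consider one post-synaptic neuron with rate $x\ge0$, recurrent weight $m\in\R$, constant input ${\bf u}\in\R^N\setminus\{0\}$ and weights ${\bf W}\in\R^N$. The model with eligibility traces of \citet[Section 3.2.2]{Kwessi25} is
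\begin{equation}\label{eq:model}
\begin{cases}
\displaystyle \tau_{\bf v}\frac{dx}{dt}=-x+G({\bf W}^T{\bf u}+mx)+\kappa E_{\bf v}(t),\\[3mm]
\displaystyle \tau_{\bf W}\frac{d{\bf W}}{dt}=x\Big({\bf u}-\frac{x{\bf W}}{K}\Big)\Big(1-\frac{A}{\|{\bf W}\|^2}\Big)+\lambda E_{\bf W}(t){\bf 1},
\end{cases}
\end{equation}
where $G(z)=(1+e^{-z})^{-1}$, the constants $K,\tau_{\bf v},\tau_{\bf W}$ are positive, and $A\ge0$. The case $A=0$ is Oja's rule. For $A>0$, the point ${\bf W}=0$ is excluded from the phase space. As in the update rule of that paper, the scalar trace is added to each weight, so ${\bf 1}=(1,\dots,1)^T$.

The traces are $E_{\bf v}=e^{-\Delta t/\tau_1}$ and $E_{\bf W}=e^{-\Delta t/\tau_2}$, where $\Delta t$ is the time since the last pre-synaptic spike. We call them \emph{constant} if $\Delta t$ is held fixed, as in Kwessi's simulations, and \emph{periodic} if the spikes are equally spaced.

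For $N=1$, $\kappa=\lambda=0$, $\tau_{\bf v}=1$, $\tau_{\bf W}=2$ and ${\bf W}=\sqrt y>0$, we recover Kwessi's planar model
\begin{equation}\label{eq:planar}
\frac{dx}{dt}=-x+G(u\sqrt y+mx),\qquad
\frac{dy}{dt}=x\Big(u\sqrt y-\frac{xy}{K}\Big)\Big(1-\frac Ay\Big).
\end{equation}

Write $w=\|{\bf u}\|{\bf W}=(a,s)$, where $a={\bf W}^T{\bf u}$ is the component along ${\bf u}$ and $s\in\R^{N-1}$ is the orthogonal component. With time measured in units of $K\tau_{\bf W}$, system \eqref{eq:model} becomes
\begin{equation}\label{eq:scaled}
\begin{cases}
\eps\dot x=-x+G(a+mx)+\kappa E_{\bf v},\\
\dot a=\phi\,x(c-xa)+b_1E_{\bf W},\\
\dot s=-\phi\,x^2s+b_2E_{\bf W},
\end{cases}
\qquad \phi=1-\frac{R}{\|w\|^2}.
\end{equation}
Here $\eps=\tau_{\bf v}/(K\tau_{\bf W})$, $c=K\|{\bf u}\|^2$, $R=A\|{\bf u}\|^2$, and $(b_1,b_2)$ are the components of $K\lambda\|{\bf u}\|{\bf 1}$. For $N=2$ and any given $\tau_{\bf v},\tau_{\bf W}$, all values $\eps,c,R>0$ and $(b_1,b_2)\neq0$ can be realized. One chooses in turn $K$, $\|{\bf u}\|$, $A$, the direction of ${\bf u}$, and $\lambda>0$.

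In these units a periodic trace is $E_{\bf W}=e^{-t/\theta}$ on $[0,T)$, repeated with period $T$. The \emph{period map} sends the state at time $0$ to the state at time $T$. A \emph{sink} is a periodic orbit of this map whose multipliers all have modulus less than one. It corresponds to an asymptotically stable periodic solution of \eqref{eq:model}. The \emph{basin} of an invariant probability measure is the set of points whose orbits equidistribute according to it.

\subsection{Intuition behind the construction}
Let $N=2$. Between spikes, the weights follow the flow lines of Oja's rule and come to rest as they approach the threshold circle $\|w\|^2=R$. A brief trace pushes them off the circle, and they then settle at another point of it. Near a point where a flow line grazes the circle, this return is approximately
\begin{equation}\label{eq:F}
F_\delta(a)=g\big(\sqrt{a^2+\delta^2}\,\big),
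\end{equation}
where $\delta$ is controlled by the trace amplitude. For a constant firing rate, $g$ would have slope $-1$. Because the rate increases with $a$, we get $g'<-1$. So $F_\delta$ is an expanding tent map with a rounded tip. We show that suitable iterates near the tip reproduce the quadratic family with arbitrary accuracy, and that the same is true of the neuron itself.

\section{Results}\label{sec:results}
We treat the model without traces, then with constant traces, and finally with periodic traces.

\subsection{Fixed points and stability analysis}
\begin{thm}\label{thm1}
Let $\kappa=\lambda=0$, with $N\ge1$ and all other parameters arbitrary.
\begin{itemize}
\item[(a)] Every solution of \eqref{eq:model} either converges to a fixed point or goes extinct, meaning that ${\bf W}\to0$ at the end of its interval of existence.
\item[(b)] No fixed point has a nonzero purely imaginary eigenvalue.
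\item[(c)] The planar model \eqref{eq:planar}, with $u\ne0$, has no fixed point with a double zero eigenvalue. It has at most two asymptotically stable fixed points.
\end{itemize}
\end{thm}

\begin{remark}\rm
Theorem 3.2 of \citet{Kwessi25} therefore fails as stated. In its notation, take $u=K=1$, $m=50$ and $A=1/2$. Then $y^*>1>A$ and $p_2<1/4<(x^*)^2$, so its hypothesis holds, but the fixed point is hyperbolic and stable. The argument given there sets the trace of the Jacobian equal to zero without checking that this can happen at a fixed point with positive determinant.
\end{remark}

\subsection{Bifurcation analysis}
The proposed contrast between the Allee and Oja rules does hold once a constant trace is present.

\begin{thm}\label{thm2}
Let the traces be constant, and put $b=b_1E_{\bf W}$.
\begin{itemize}
\item[(a)] If $A=0$ and $\kappa\ge0$, then \eqref{eq:scaled} has no nonconstant periodic solution, for any $N$ and any values of the other parameters.
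\item[(b)] Let $N=1$, $\kappa=0$, $m=8$, $c=1$ and $R=32$. At $(b,\eps)=(3/2,4/5)$, the point $(x,a)=(1/2,-4)$ is a nondegenerate Takens--Bogdanov point, generically unfolded by $(b,\eps)$. Supercritical Hopf bifurcations and stable limit cycles occur for nearby parameters.
\end{itemize}
\end{thm}

\subsection{Memory storage and temporal dynamics}
Our main result shows that with a periodic trace there is no bound at all on the number of attractors.

\begin{thm}\label{thm3}
Fix $m<4$ and $\tau_{\bf v},\tau_{\bf W}>0$. Let $N=2$ and $\kappa=0$. There exist $A,K>0$, an input ${\bf u}$ with $u_1+u_2<0$, and a periodic trace such that the following hold.
\begin{itemize}
\item[(a)] For every $\lambda$ in a residual subset of some interval of positive numbers, the period map has infinitely many sinks in a bounded region.
\item[(b)] For every $\lambda$ in a subset of $(0,\infty)$ of positive Lebesgue measure, the period map has an ergodic invariant probability measure with a positive Lyapunov exponent and a basin of positive volume.
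\end{itemize}
Consequently, for each integer $M$, the set of parameters of \eqref{eq:model} with at least $M$ sinks has nonempty interior.
\end{thm}

\begin{remark}\rm
By the symmetry $({\bf u},{\bf W},\lambda)\mapsto(-{\bf u},-{\bf W},-\lambda)$, one may instead take $u_1+u_2>0$ and $\lambda<0$. In both cases the trace lowers ${\bf W}^T{\bf u}$, and in this sense it opposes the input.
\end{remark}

In the proof, $\eps$ is chosen last, and every sufficiently small value works. In the same regime, removing either a synapse or the threshold leaves only the simplest possible response.

\begin{thm}\label{thm4}
Let $m<4$ and $\kappa=0$, let the trace be periodic, and suppose that $N=1$ or $A=0$. Fix a compact subset of the phase space and all parameters of \eqref{eq:scaled} except $\eps$. For sufficiently small $\eps$, every solution that stays in this set is asymptotic to a $T$-periodic solution.
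\end{thm}

\section{Discussion}\label{sec:disc}
For one neuron with constant input, the Allee threshold alone cannot generate rhythms. Its effect appears when it is combined with an eligibility trace. A constant trace gives the bifurcations sought in the planar model. A periodic trace and a second synapse take the neuron from at most two stable fixed points to infinitely many stable periodic states.

Theorem \ref{thm3} is an existence result. Its parameters arise from successive limits, and we do not claim that they are physiological. It counts attractors, which are the memories of the single-neuron model, but gives no lower bound on the sizes of their basins. It therefore says nothing about the number of prescribed patterns that can be retrieved under noise. We also leave open the case $m\ge4$, the extension of Theorem \ref{thm4} to slow firing rates, and whether a constant trace can cause chaos.

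\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Theorem \ref{thm1}}
For every real $z$ we have $z(1-G(z))=z/(1+e^z)<1$. Suppose that $a\ge0$ and $x=G(a+mx)$. Taking $z=a+mx$ and using $G'=x(1-x)$ gives
\begin{equation}\label{eq:key}
1-mG'(a+mx)>a(1-x)\ge0.
\end{equation}
So for $a\ge0$, the function $x\mapsto-x+G(a+mx)$ has negative slope at each of its zeros. It has exactly one zero $X(a)$, and $\dot x$ has the sign of $X(a)-x$. Since $X'=G'/(1-mG')$, inequality \eqref{eq:key} gives $0<aX'/X<1$ for $a>0$. Thus $X$ is increasing and $X(a)/a$ is strictly decreasing.

\medskip\noindent\textbf{Part (a).} The rate $x$ is bounded, and it is positive for $t>0$. The set $\phi=0$ is invariant and $w$ is constant on it. Hence $\phi$ keeps its sign. We show that $w$ converges in the other two cases.

\emph{Case 1: $\phi>0$.} Since $\phi\le1$, the solution is global. The vector $s$ keeps its direction and has nonincreasing length, so it converges. Also $\dot a>0$ whenever $a<c/\sup x$. If $a\le0$ for all time, then $a$ converges monotonically. Otherwise $a$ is eventually bounded below by a positive constant. Then so is $x$, since $\dot x>0$ for $x<X(0)$, and it follows that $a$ is bounded above.

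Let $a_-$ and $a_+$ be the lower and upper limits of $a$. Comparison in the equation for $x$ gives
\[X(a_-)\le\liminf x\le\limsup x\le X(a_+).\]
If $a_-<a_+$, both values are approached along local extrema of $a$, where $xa=c$. Hence $a_+X(a_-)\le c\le a_-X(a_+)$. This contradicts the strict decrease of $X(a)/a$.

\emph{Case 2: $\phi<0$.} Now $w$ is bounded. The vector $s$ keeps its direction and has nondecreasing length, so it converges. The sign of $\dot a$ is that of $D=xa-c$. Let $\bar a>0$ be the solution of $\bar aX(\bar a)=c$. At a zero of $D$ we have $a>0$, and $\dot D=a\dot x$ has the sign of $X(a)-c/a$, which is that of $a-\bar a$.

If $a=\bar a$ at such a zero, then $(x,a)$ is constant by uniqueness. If $a>\bar a$, then $D$ becomes positive and $a$ increases. A next zero of $D$ would again have $\dot D>0$, which is impossible. The case $a<\bar a$ is symmetric. So $a$ is eventually monotone and converges. If the limit of $w$ is nonzero, the solution is global.

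It remains to show that $x$ converges when the solution is global and $a\to a_\infty$. The analytic function $-x+G(a_\infty+mx)$ has finitely many zeros. If $\liminf x<\limsup x$, some level at which it does not vanish is crossed in both directions at arbitrarily late times. This is impossible. So the solution converges, and unless it goes extinct, its limit is a fixed point.

\medskip\noindent\textbf{Part (b).} A fixed point with $\phi\ne0$ has $s=0$ and $xa=c$, so $a>0$. Its Jacobian splits into $-\phi x^2I$ and an $(x,a)$ block with
\[
\operatorname{tr}=-\frac{1-mG'}{\eps}-\phi x^2,\qquad
\det=\frac{\phi}{\eps}\big[(1-mG')x^2+cG'\big].
\]
By \eqref{eq:key}, this block is hyperbolic and stable if $\phi>0$, and is a saddle if $\phi<0$.

At a fixed point with $\phi=0$ we have $\partial\dot w/\partial x=0$, and $\partial\dot w/\partial w$ has rank at most one. All eigenvalues are therefore real.

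\medskip\noindent\textbf{Part (c).} Only fixed points with $\phi=0$ can be nonhyperbolic. For $N=1$, their eigenvalues are $(mG'-1)/\eps$ and $2x(c-xa)/a$. The first is negative if $a>0$, by \eqref{eq:key}, and the second is negative if $a<0$.

If $u>0$, then $a>0$, and the only possible fixed points are $(X(a),a)$ with $a=\bar a$ or $a=\sqrt R$. If $u<0$, all fixed points lie on the invariant line $a=-\sqrt R$. There are at most three, because $G$ has one inflection point, and two adjacent ones cannot both be asymptotically stable. \qed

\subsection*{Proof of Theorem \ref{thm2}}
\textbf{Part (a).} Here $\phi=1$, so $(x,a)$ solves an autonomous planar system. On a periodic solution $x>0$, since $x\ge G(a+mx)$ at the minimum of $x$. If $(x,a)$ is constant, the equation for $s$ is a linear contraction, so $s$ is constant too.

Suppose that $(x,a)$ describes a closed orbit, drawn with $x$ horizontal. At its rightmost point, $\dot a\ne0$ and $0\ge\eps\ddot x=G'\dot a$. So the orbit runs clockwise, and $\dot x<0$ at its lowest point. There $0\le\ddot a=(c-2xa)\dot x$, which forces $a>0$. Hence $a>0$ on the whole orbit.

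The divergence is $(mG'-1)/\eps-x^2$. It is negative everywhere if $m\le0$. If $m>0$, the minimum of $x$ exceeds $G(0)=1/2$, so the orbit lies in the convex region $a>0$, $x>1/2$. In this region $mG'(a+mx)\le me^{-m/2}<1$. In both cases Bendixson's criterion gives a contradiction.

\medskip\noindent\textbf{Part (b).} Put
\[f_1=\frac{-x+G(a+8x)}{\eps},\qquad f_2=\Big(1-\frac{32}{a^2}\Big)(x-x^2a)+b.\]
We use the following form of the Bogdanov--Takens theorem \citep[Section 8.4]{Kuz}. Suppose that the Jacobian at a fixed point is nonzero and nilpotent, that its trace and determinant have nonzero derivatives along its kernel, and that
\[(x,a,b,\eps)\mapsto(f_1,f_2,\operatorname{tr},\det)\]
is regular there. Then the bifurcation is nondegenerate and generically unfolded. If the two derivatives have the same sign, the Hopf bifurcation is supercritical. (In Kuznetsov's notation these derivatives are $a_{20}+b_{11}$ and $-b_{20}$.)

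At the stated point $f_1=f_2=0$. The Jacobian and its derivative along the kernel vector $(1,-4)$ are, respectively,
\[
\begin{pmatrix}5/4&5/16\\-5&-5/4\end{pmatrix},\qquad
\begin{pmatrix}0&0\\8&-3/2\end{pmatrix}.
\]
Here we used $G''(0)=0$, $\partial_{xx}f_2=-8$, $\partial_{xa}f_2=-4$ and $\partial_{aa}f_2=-5/8$. The first matrix is nilpotent. The derivatives of the trace and the determinant are $-3/2$ and $-35/8$.

The derivatives of $(f_1,f_2,\operatorname{tr},\det)$ in $b$ and $\eps$ are $(0,1,0,0)$ and $(0,0,-25/16,0)$. The remaining minor $\partial(f_1,\det)/\partial(x,a)$ is nonsingular, because $df_1\neq0$ annihilates $(1,-4)$ and $d(\det)$ does not. \qed

\subsection*{Proof of Theorem \ref{thm3}}
We need two lemmas. The first finds the quadratic family inside \eqref{eq:F}. Growing parameter intervals is a familiar device \citep{BC}, and so is rescaling a periodic window \citep{Yorke}.

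\begin{lem}\label{lemA}
Let $g$ be real analytic on $\R$ with $|g'|>1$. Suppose that $F_\delta(a)=g(\sqrt{a^2+\delta^2})$ maps a fixed compact interval containing $0$ into itself for all small $\delta\ge0$. Then there is a sequence of quadruples $(\delta_*,n,\Lambda,d)$, with $0<\delta_*\to0$ and $|\Lambda|,|d|\to\infty$, along which
\[
\frac{\Lambda}{2\delta_*}\,F^n_{\delta}\Big(\frac{2\delta_*\xi}{\Lambda}\Big)\longrightarrow\xi^2+p,
\qquad\text{where }\delta=\delta_*+\frac{2\delta_*p}{\Lambda d}.
\]
The convergence holds with all derivatives, uniformly for bounded $(\xi,p)$.
\end{lem}

\begin{proof}
Let $\gamma>1$ be a lower bound for $|g'|$ on the relevant compact range. Put $\alpha_k(\delta)=F_\delta^k(0)$, $v_k=\sqrt{\alpha_k^2+\delta^2}$ and $d_k=\alpha_k'(\delta)$. Then $d_1=g'(\delta)$ and the first relation below holds. Define $D_k$ by $D_1=g'(\delta)$ and the second:
\begin{equation}\label{eq:rec}
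d_{k+1}=g'(v_k)\frac{\alpha_kd_k+\delta}{v_k},\qquad
D_{k+1}=g'(v_k)\frac{\alpha_k}{v_k}D_k.
\end{equation}

\emph{A fixed number of iterates.} We claim that, for each $k\ge1$ and as $\delta\downarrow0$, $d_k$ has a finite limit of modulus at least $\gamma^k$ and $D_k$ has a finite nonzero limit. This is clear for $k=1$. Assume it for $k$. If $\alpha_k(0)\ne0$, then $\alpha_k/v_k\to\pm1$ and $\delta/v_k\to0$. If $\alpha_k(0)=0$, then $\alpha_k/\delta\to z=d_k(0+)$, and
\[
\frac{\alpha_kd_k+\delta}{v_k}\to\sqrt{z^2+1},\qquad
\frac{\alpha_k}{v_k}\to\frac{z}{\sqrt{z^2+1}}.
\]
In both cases \eqref{eq:rec} gives the claim for $k+1$. In particular, for each fixed $k\ge1$, we have $\alpha_k(\delta)\ne0$ for all small $\delta>0$.

\emph{A periodic critical point.} Choose $1<\mu<\gamma$, and then $M>1$ with $\gamma(M-1)/\sqrt{M^2+1}\ge\mu$. By \eqref{eq:rec},
\begin{equation}\label{eq:grow}
|\alpha_k|\ge M\delta,\ \ |d_k|\ge1\quad\Longrightarrow\quad
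|d_{k+1}|\ge\mu|d_k|,\ \ |D_{k+1}|\ge\mu|D_k|.
\end{equation}
Fix $j$ with $\gamma^j/4>\mu M/(\mu-1)$. For small $\sigma>0$ we have $|d_j|\ge\gamma^j/2>1$ on $\omega_j=[\sigma/2,\sigma]$. For $k\ge j$, as long as $\alpha_k$ has no zero in $\omega_k$, set
\[\omega_{k+1}=\{\delta\in\omega_k:|\alpha_k(\delta)|\ge M\sigma\}.\]
This is an interval, since $\alpha_k$ is monotone and of one sign on $\omega_k$. By \eqref{eq:grow}, the lengths $\ell_k$ of $\alpha_k(\omega_k)$ satisfy $\ell_j\ge\gamma^j\sigma/4$ and $\ell_{k+1}\ge\mu(\ell_k-M\sigma)$. So $\ell_k-\mu M\sigma/(\mu-1)$ is positive and grows geometrically.

The lengths are bounded, so the process stops. Thus $\alpha_n(\delta_*)=0$ for some $n\ge j$ and $\delta_*\in\omega_n$. By the claim above, $n\to\infty$ as $\sigma\to0$.

From now on, evaluate $\alpha_k,v_k,d_k,D_k$ at $\delta_*$, and put $\Lambda=D_n$ and $d=d_n$. For $j\le k<n$,
\[
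\frac{d_{k+1}}{D_{k+1}}=\frac{d_k}{D_k}\Big(1+\frac{\delta_*}{\alpha_kd_k}\Big),\qquad
\Big|\frac{\delta_*}{\alpha_kd_k}\Big|\le\frac{\mu^{j-k}}{M}.
\]
Combine this with \eqref{eq:grow}, and use the claim for $k\le j$. We obtain a constant $C$, independent of $\sigma$, such that for $1\le k\le n$,
\begin{equation}\label{eq:bounds}
C^{-1}\le|d_k/D_k|\le C,\qquad C^{-1}\le|D_k|\le C\mu^{k-n}|\Lambda|,
\end{equation}
and $|D_k|\le C|D_{k+1}|$ for $k<n$. In particular $|\Lambda|,|d|\to\infty$.

\emph{Rescaling.} On the complex bidisc of radius $\delta_*/10$ about $(\alpha_k,\delta_*)$ we have $|a^2+\delta^2-v_k^2|\le v_k\delta_*/2\le v_k^2/2$. Hence $(a,\delta)\mapsto F_\delta(a)$ is holomorphic there, with second derivatives $O(1/\delta_*)$.

Let $\xi,p$ be bounded complex numbers, and put
\[a_0=\frac{2\delta_*\xi}{\Lambda},\qquad \chi=\frac{a_0^2}{2\delta_*},\qquad \Delta=\frac{2\delta_*p}{\Lambda d}.\]
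Both $\chi$ and $\Delta$ are $O(\delta_*\Lambda^{-2})$. Write the orbit of $a_0$ under $F_{\delta_*+\Delta}$ as
\[a_k=\alpha_k+D_k(\chi+e_k)+d_k\Delta,\qquad k\ge1.\]
Since $\sqrt{a_0^2+(\delta_*+\Delta)^2}=\delta_*+\chi+\Delta+O(\delta_*\Lambda^{-4})$, we have $e_1=O(\delta_*\Lambda^{-4})$. As long as $|e_k|\le\delta_*\Lambda^{-2}$, the bounds \eqref{eq:bounds} give
\[|a_k-\alpha_k|+|\Delta|=O(\delta_*|D_k|\Lambda^{-2})=o(\delta_*).\]
Taylor's formula and \eqref{eq:rec} then give $e_{k+1}-e_k=O(\delta_*|D_k|\Lambda^{-4})$. By \eqref{eq:bounds}, these increments sum to $O(\delta_*|\Lambda|^{-3})$. So the assumed bound persists up to $k=n$, and
\[a_n=\frac{2\delta_*}{\Lambda}\big(\xi^2+p+O(|\Lambda|^{-1})\big).\]
Cauchy's estimates give convergence of the derivatives.
\end{proof}

For $m<4$ we have $1-mG'\ge1-\max(m,0)/4>0$. So $x=G(a+mx)$ has a unique solution $X(a)$ for every real $a$, and $X$ is analytic. The second lemma is a standard slow-manifold reduction \citep{Fenichel}. We prove it for period maps because the trace jumps at each spike.

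\begin{lem}\label{lemB}
Let $m<4$, $k\ge2$ and $L\ge1$. On $0\le t\le T$, consider
\[\eps\dot x=-x+G(a+mx),\qquad \dot y=V(x,y,t).\]
Here $y$ lies in a closed ball $\Omega$, its first coordinate is $a$, and $V$ is smooth and vanishes for $y$ near $\partial\Omega$. Let $P_\eps$ be the time-$T$ map, and let $Q_0$ be that of $\dot y=V(X(a),y,t)$.

For small $\eps$, the map $P_\eps$ has an invariant, normally contracting $C^k$ graph over $\Omega$. On it, $P_\eps$ acts as a diffeomorphism $Q_\eps$, and $Q_\eps\to Q_0$ in $C^k$. There is also a $C^1$ map $\pi:\{|x-X(a)|\le L\}\to\Omega$, equal to $y$ on the graph, with the following property. The $j$th iterates of a point and of the graph point above its image under $\pi$ are within distance $\eta_\eps^j$ for all $j\ge1$, where $\eta_\eps\to0$ as $\eps\to0$.
\end{lem}

\begin{proof}
The theorem of \citet{Tikhonov} applies when the fast subsystem has a globally attracting hyperbolic equilibrium for each value of the slow variables. It states that solutions converge to those of the reduced system as $\eps\to0$, on $[0,T]$ for the slow variables and away from $t=0$ for the fast ones. The convergence is uniform over compact sets of initial data.

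Apply it to our system together with its variational equations up to order $k+1$. The fast subsystem is triangular with uniformly negative diagonal entries $mG'-1$, so the hypothesis holds. In the coordinates $y$ and $z=x-X(a)$, we obtain
\[P_\eps(y,z)\to(Q_0(y),0)\quad\text{in }C^{k+1}(\Omega\times[-L,L]).\]

Let $\|\zeta\|_{C^{k+1}}\le1$. The first component of $P_\eps(y,\zeta(y))$ is close to $Q_0$ and equals the identity near $\partial\Omega$, so it is a diffeomorphism of $\Omega$. The image of the graph of $\zeta$ is therefore a graph, with $C^{k+1}$ norm $o(1)$. This graph transform is a contraction in the supremum norm, because $\partial_zP_\eps=o(1)$. By the Arzel\`a--Ascoli theorem, its iterates converge to an invariant graph $\zeta_\eps$ with $C^k$ norm $o(1)$.

Replace $z$ by $z-\zeta_\eps(y)$. Then $P_\eps=(Q_\eps(y)+zr_1,\,zr_2)$, where $r_1$ and $r_2$ have $C^1$ norms at most $\eta=o(1)$. Regard the iterates $(y_j,z_j)$ as functions of the initial point. For $j\ge1$ the chain rule gives
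\[\|y_j\|_{C^1}\le C^j,\qquad \|z_j\|_{C^1}\le(C\eta)^j,\qquad \|Q_\eps^{-j}\|_{C^2}\le C^j,\]
with $C$ independent of $\eps$. Hence $\pi_j=Q_\eps^{-j}(y_j)$ satisfies $\|\pi_{j+1}-\pi_j\|_{C^1}\le(C'\eta)^{j+1}$. For small $\eta$, the limit $\pi$ exists in $C^1$, and $|y_j-Q_\eps^j\pi|\le2C^j(C'\eta)^{j+1}$.
\end{proof}

\subsubsection*{Step 1: the interval map}
We have
\[0<X'=\frac{X(1-X)}{1-mX(1-X)}\le\frac1{4-m},\qquad X(a)\le e^{a+|m|}.\]
So $\Psi(a)=\int_{-\infty}^aX$ is finite, and $\Psi$ and all its derivatives tend to zero as $a\to-\infty$. Put
\[\rho=\frac{4-m}{2},\qquad U(a)=\frac{a^2}{2}-\rho\Psi(a).\]
Then $1/2\le U''<1$. Let $a_*=\rho X(a_*)>0$ be the minimum point of $U$, and put $\beta_*=-U(a_*)\ge\rho\Psi(0)>0$.

Since the minimum is nondegenerate, there is a decreasing analytic function $g:\R\to\R$ with
\[U(g(v))=\frac{v^2}{2}-\beta_*,\qquad g(0)=a_*.\]
For $v\neq0$,
\[U'(g(v))^2=2\int_{a_*}^{g(v)}U'U''<2\big(U(g(v))+\beta_*\big)=v^2.\]
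Since $g'(v)=v/U'(g(v))$ and $g'(0)=-U''(a_*)^{-1/2}$, it follows that $g'<-1$ everywhere.

Put $\beta=\beta_*-\delta^2/2$, and choose $L_0\ge a_*$ with $\rho\Psi(-L_0)\le\beta_*/2$. For $|a|\le L_0$ and $\delta^2\le\beta_*$, we have $F_\delta(a)\le a_*$ and
\[U(F_\delta(a))=\frac{a^2}{2}-\beta\le U(-L_0).\]
Thus $F_\delta$ maps $[-L_0,L_0]$ into itself, and Lemma \ref{lemA} applies.

\subsubsection*{Step 2: the interval map as a limit of the neuron}
In \eqref{eq:scaled} take
\[R=r^2,\qquad c=\frac{r^2}{\rho},\qquad (b_1,b_2)=\frac{\beta}{\theta}\Big(-B,\frac1r\Big),\]
with $r,B>0$. Varying $\beta$ alone amounts to varying $\lambda$ alone, in proportion to $\beta$. Also $b_1<0$, so $u_1+u_2<0$.

Use the coordinates $h=r(s-r)$ and $q=h+a^2/2$, and for now set $x=X(a)$. We take four successive limits. Each holds with all derivatives in the state and in $\beta$, uniformly on compact sets.

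\emph{(i) $r\to\infty$.} Since $r^2\phi\to2q$, the weight equations converge to
\begin{equation}\label{eq:par}
\dot a=\frac2\rho X(a)q-\frac{\beta B}{\theta}e^{-t/\theta},\qquad
\dot h=-2X(a)^2q+\frac\beta\theta e^{-t/\theta}.
\end{equation}

\emph{(ii) $\theta\to0$.} Let $Y$ be the unforced vector field in \eqref{eq:par}, and let ${\bf e}=\beta(-B,1)$. The variable $\tilde y=(a,h)+e^{-t/\theta}{\bf e}$ solves $\dot{\tilde y}=Y(\tilde y-e^{-t/\theta}{\bf e})$. The right-hand side and its derivatives converge to those of $Y(\tilde y)$, boundedly and in $L^1$ in time. By Gronwall's inequality, the period map converges to translation by ${\bf e}$ followed by the time-$T$ map of $Y$.

\emph{(iii) $T\to\infty$.} The flow of $Y$ conserves $J=-h-\rho\Psi(a)=U(a)-q$, and on each level set
\[\dot a=\frac2\rho X(a)\big(U(a)-J\big).\]
For $J>-\beta_*$ and $a<a_*$, the difference $z=a-g(\sqrt{2(J+\beta_*)})$ satisfies $\dot z=-\Gamma(z,J)z$ with $\Gamma$ smooth and positive. So $z$ decays exponentially. Its derivatives with respect to the initial value and $J$ do too, by induction in the variational equations: each inhomogeneous term contains $z$ or a lower derivative of $z$ as a factor.

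Starting from $(a,q)$, the value of $J$ after the translation is $a^2/2-q-\beta-\rho\Psi(a-\beta B)$. The period map therefore converges to
\[(a,q)\mapsto\Big(g\big(\sqrt{a^2+\delta^2-2q-2\rho\Psi(a-\beta B)}\,\big),\,0\Big)\]
wherever the radicand is positive and $a-\beta B<a_*$. The square root is the usual signature of grazing \citep{Nordmark}.

\emph{(iv) $B\to\infty$.} On compact subsets of $\{\beta>0,\ a^2+\delta^2>2q\}$, both conditions hold for large $B$. The limit is
\begin{equation}\label{eq:limit}
(a,q)\mapsto\Big(g\big(\sqrt{a^2+\delta^2-2q}\,\big),\,0\Big).
\end{equation}

\subsubsection*{Step 3: choice of parameters}
Take a quadruple far along the sequence in Lemma \ref{lemA}, and put
\[a=\frac{2\delta_*}{\Lambda}\xi_1,\qquad q=\nu\xi_2,\qquad \delta=\delta_*+\frac{2\delta_*p}{\Lambda d}.\]
For small $\nu>0$, the $n$th iterate of \eqref{eq:limit} is, in these coordinates, as close as we wish in $C^5([-4,4]^3)$ to
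\begin{equation}\label{eq:quad}
(\xi_1,\xi_2;p)\mapsto(\xi_1^2+p,\,0).
\end{equation}
Now fix $B$, $T$, $\theta$ and $r$, in this order. The integer $n$ and the coordinates are already fixed, and the orbit segments stay in a compact subset of the domain in (iv). By Step 2, each choice can be made to change the $n$th iterate arbitrarily little in $C^5$.

Finally, cut off the weight equations outside a neighborhood of all trajectories that start in the box and run for $n$ periods. Apply Lemma \ref{lemB} with $y=(a,q,p)$, $\dot p=0$ and $k=5$. For every sufficiently small $\eps$, we obtain a family of normally contracting invariant surfaces. On them, the $n$th iterate of the period map is a family $H_p$ of diffeomorphisms, as $C^5$-close to \eqref{eq:quad} on the box as we wish.

Orbits of $H_p$ that stay in the box, and orbits that shadow them closely, never meet the cutoff. They are therefore orbits of \eqref{eq:scaled}. The amplitude $\lambda>0$ is a smooth function of $p$ with nonzero derivative.

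\subsubsection*{Step 4: infinitely many sinks}
We use the theorem of \citet{Newhouse} and \citet{Robinson}; see also \citet[Chapter 6]{PT}. Suppose that a $C^4$ one-parameter family of surface diffeomorphisms has a saddle fixed point with Jacobian determinant of modulus less than one. Suppose also that, at $p_0$, its stable and unstable manifolds have a quadratic tangency that unfolds with nonzero speed. Then arbitrarily near $p_0$ there is an interval in which a residual set of parameters has infinitely many sinks. The sinks are produced in any prescribed neighborhood of the closure of the tangency orbit.

The tangency comes from the standard argument of \citet[Section 6.3]{PT}. Let $f_p(\xi)=\xi^2+p$ and $\xi_+(p)=(1+\sqrt{1-4p})/2$. The map \eqref{eq:quad} has the fixed point $(\xi_+(p),0)$, whose multipliers at $p=-2$ are $4$ and $0$. Its local unstable manifold is horizontal and its local stable manifold is vertical.

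For large $j$, the point $\xi_0=2\cos(\pi/2^{j+1})$ lies on this local unstable manifold. It satisfies $f_{-2}^j(\xi_0)=0$ and $(f_{-2}^j)'(\xi_0)\ne0$. So at $(\xi_0,-2)$, the splitting function $S(\xi,p)=f_p^{j+2}(\xi)-\xi_+(p)$ satisfies
\[S=S_\xi=0,\qquad S_{\xi\xi}\ne0,\qquad S_p=-\tfrac83.\]
Local invariant manifolds of a hyperbolic fixed point vary continuously, with their derivatives, under perturbations of a possibly noninvertible family. The implicit function theorem, applied to $(S,S_\xi)$, therefore gives $H_p$ a quadratic tangency that unfolds with nonzero speed at some $p$ near $-2$. The closure of its orbit lies inside the box, and the determinant at the saddle is close to zero.

The Newhouse--Robinson theorem now gives infinitely many sinks in the invariant surface. By normal contraction they are sinks of the full period map. This proves (a). Any finite collection of sinks persists under small changes of all the parameters, which proves the last assertion of the theorem.

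\subsubsection*{Step 5: chaos}
We use the following theorem of \citet[Theorem 0.1 and Section 0.2]{Berger}, which extends the work of \citet{BC}. Every family sufficiently $C^2$-close to \eqref{eq:quad} on $[-3,3]^3$ has, for a positive-measure set of $p$ near $-2$, an ergodic hyperbolic Sinai--Ruelle--Bowen measure in the box, with a positive Lyapunov exponent. For a $C^2$ surface diffeomorphism, the local stable manifolds of typical points of such a measure fill a set $Z$ of positive area contained in its basin \citep{PS}.

Apply these results to $H_p$. The map $\pi$ of Lemma \ref{lemB} preserves $p$. For fixed $p$ it restricts to the coordinate map on the invariant surface, so it is a submersion near that surface. Hence $\pi^{-1}(Z)$ has positive volume. By Lemma \ref{lemB}, the orbits of its points are asymptotic to orbits of points of $Z$. Averaging the measure over $n$ iterates of the period map gives an ergodic invariant measure with a positive exponent, whose basin contains $\pi^{-1}(Z)$. This proves (b). \qed

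\subsection*{Proof of Theorem \ref{thm4}}
If $N=1$ or $A=0$, the equations for $(x,a)$ form a closed system. Cut off the equation for $a$ outside a neighborhood of the projection of the given compact set, and apply Lemma \ref{lemB} with $y=a$ and $L$ large. The map $Q_\eps$ is an increasing diffeomorphism of a compact interval, so each of its orbits converges to a fixed point. By the lemma, the sequence $(x(jT),a(jT))$ converges to a fixed point of the period map. Thus $(x,a)$ is asymptotic to a $T$-periodic solution. This solution lies in the projection of the compact set, so it solves the original equations.

If $A=0$ and $N>1$, the remaining variable satisfies $s((j+1)T)=\varrho_j\,s(jT)+\varsigma_j$, where
\[\varrho_j=\exp\Big(-\int_{jT}^{(j+1)T}x^2\,dt\Big).\]
The numbers $\varrho_j$ converge to a limit in $(0,1)$, and the vectors $\varsigma_j$ converge. Hence $s(jT)$ converges as well. \qed

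\end{document}
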